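# Heavy Ball Solves the Non-Convex Cubic-Regularized Problem at the Optimal Rate, but Not with Constant Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak showed that, near a non-degenerate minimizer, Heavy Ball momentum replaces the condition number by its square root. Wang and Abernethy (2020) asked what remains of this advantage on a non-convex problem started far from the solution. For the cubic-regularized problem they obtained a speedup of at most a factor of two, and their convergence result assumes that the iterate never leaves a benign region. We answer the question for this problem with two theorems. First, Heavy Ball with the increasing momentum $\beta_t=t/(t+a)$, where $a$ is logarithmic, reaches the global minimum at the accelerated rate. It needs no restarts, eigenvalue computations or assumptions on the trajectory. The rate is governed by the Hessian at the solution, as in Polyak's local theorem, and is optimal up to the logarithm. Second, no constant momentum can do this. Every constant choice of step size and momentum needs $\Omega(\kappa)$ iterations to halve the distance to the solution on a class where the increasing schedule needs $O(\sqrt\kappa\log\kappa)$. The reason is that a large constant momentum can carry the iterate out of the benign region and into a spurious local minimum.

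## 1 Introduction

The Heavy Ball method (Polyak, 1964) is used mostly on non-convex problems, while its acceleration is understood mostly for convex problems or near a solution. A natural test case between the two is

$$\min_{w\in\mathbb R^d} f(w):=\tfrac12 w^\top Aw+b^\top w+\tfrac\rho3\|w\|^3, \tag{1}$$

where $\rho>0$ and $A$ is symmetric and possibly indefinite. This is the subproblem in the cubic-regularized Newton method of Nesterov and Polyak (2006). It can have saddle points and a local minimum that is not global. Even so, gradient descent started at the origin finds the global minimizer $w_*$ whenever $b$ has a component along the bottom eigenvector of $A$ (Carmon and Duchi, 2019).

> **Algorithm 1: Heavy Ball (HB)**
>
> 1. Required: step size $\eta$ and momentum parameters $\beta_t\in[0,1]$.
> 2. Init: $w_{-1}=w_0$.
> 3. For $t=0,1,\dots$, set $w_{t+1}=w_t-\eta\nabla f(w_t)+\beta_t(w_t-w_{t-1})$.

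Wang and Abernethy (2020) analyzed HB on (1) with $\beta_t\equiv\beta$. They showed that it enters a *benign region*, where $f$ is one-point strongly convex, about $1+\beta$ times sooner than the bound for gradient descent. They proved linear convergence for $\beta\le0.65$, assuming that the iterate then stays in this region. Two questions remained. Does HB find the global minimum? Can momentum gain more than a constant factor?

We show that both answers depend on how the momentum is scheduled. In the table, $L$ is the smoothness constant, $R$ bounds $\|w_*\|$, and

$$\mu_0:=\lambda_{\min}(A)+\rho\|w_*\|\ \le\ \mu:=\lambda_{\min}(\nabla^2f(w_*)).$$

Logarithmic factors are omitted.

| Method | Iterations to reach accuracy $\epsilon$ |
|---|---|
| Gradient descent (Carmon and Duchi, 2019) | $\min\{L/\mu_0,\ LR^2/\epsilon\}$ |
| Lanczos (Carmon and Duchi, 2018) | $\min\{L/\mu_0,\ LR^2/\epsilon\}^{1/2}$ |
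| HB with $\beta_t=t/(t+a)$ (**Theorem 1**) | $\min\{L/\mu,\ LR^2/\epsilon\}^{1/2}$ |
| HB with any constant $\eta,\beta$ (**Theorem 2**) | $\Omega(L/\mu_0)$ in the worst case, to halve $\lVert w_0-w_*\rVert$ |

The condition number in Theorem 1 can be arbitrarily smaller than the one in the first two rows. In the so-called hard case $\mu_0=0$, while $\mu$ is typically positive.

For convex quadratics, a constant momentum is already optimal. Theorem 2 shows that one radial cubic term, together with negative curvature, removes this acceleration, and Theorem 1 shows that a warm-up restores it. This gives a provable reason for the practice of increasing the momentum gradually (Sutskever et al., 2013).

## 2 More related works

**Heavy Ball.** Goujaud et al. (2023) proved that constant parameters do not accelerate on the class of smooth strongly convex functions. Ma and Zhang (2026) gave a lower bound for predetermined schedules on smooth convex functions. Orvieto (2026) recovered acceleration for strongly convex functions with bounded higher derivatives and bounded initial error, using a smaller step size and the modified energy of the Verlet scheme. Our Lemma 5 uses a time-varying version of that energy. The obstruction in Theorem 2 is of another kind: it is present in continuous time, and a smaller step size does not remove it.

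Schedules of the form $t/(t+a)$ are standard for Nesterov's method, and our bound on the iterates adapts the Lyapunov function of Su et al. (2016). On non-convex problems, momentum is known to accelerate the power method (De Sa et al., 2017) and spectrally initialized phase retrieval (Maunu and Molina-Fructuoso, 2023). Neither analysis has to avoid a spurious local minimum.

**Cubic-regularized problem.** Rates of order $\epsilon^{-1/2}$ are known for methods that estimate an eigenvalue and solve convex problems (Agarwal et al., 2017; Jiang et al., 2019). They are also known for exact minimization over a Krylov subspace, with matching lower bounds (Carmon and Duchi, 2018). The global analyses of direct first-order methods rest on a sign that the iteration preserves (Carmon and Duchi, 2019; Beck and Vaisbourd, 2018, for the trust-region version). We use the same sign. Momentum does not preserve it automatically, and this is the main difficulty.

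## 3 Increasing momentum

### 3.1 Preliminaries

Let $\lambda_1$ be the least eigenvalue of $A$, let $u_1$ be a unit eigenvector for it, and write $w^{(1)}=\langle w,u_1\rangle$. Put

$$F(w):=f(w)-f(w_*),\qquad A_*:=A+\rho\|w_*\|I,\qquad k(w):=\lambda_1+\rho\|w\|.$$

We use the following standard facts (Nesterov and Polyak, 2006; Carmon and Duchi, 2019). A global minimizer satisfies $A_*w_*=-b$ and $A_*\succeq0$, and

$$F(w)=\tfrac12(w-w_*)^\top A_*(w-w_*)+\tfrac\rho6(\|w\|-\|w_*\|)^2(\|w_*\|+2\|w\|). \tag{2}$$

The Hessian is $\nabla^2f(w)=A+\rho\|w\|I+\rho ww^\top/\|w\|$, and it is $2\rho$-Lipschitz.

Suppose $w_0^{(1)}b^{(1)}\le0$. Orient $u_1$ so that $w_0^{(1)}\ge0\ge b^{(1)}$. We may assume $w_*^{(1)}\ge0$. Indeed $\mu_0w_*^{(1)}=-b^{(1)}$, and if $b^{(1)}=0$ we can reflect $w_*$. The coordinate $x_t:=w_t^{(1)}$ obeys

$$x_{t+1}=\big(1-\eta k(w_t)\big)x_t+\beta_t(x_t-x_{t-1})+\eta|b^{(1)}|. \tag{3}$$

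Wang and Abernethy used (3) while $k(w_t)<0$, when $x_t$ can only grow. The next lemma allows either sign.

**Lemma 1.** *Let $\beta\in[0,1]$, $\zeta,\zeta'\in[-1,1]$, $x\ge0$ and $x_-\le e^{-\zeta}x$. If $h\ge\zeta'-\beta\zeta+\zeta^2+\zeta'^2$, then*

$$(1+h)x+\beta(x-x_-)\ge e^{\zeta'}x.$$

*Proof.* We have $e^u\le1+u+u^2$ on $[-1,1]$. So the left side is at least $(1+h+\beta\zeta-\zeta^2)x\ge(1+\zeta'+\zeta'^2)x\ge e^{\zeta'}x$. ∎

To apply the lemma we need a function to compare with $x_t$. The squared distance to the solution is the right one. Along gradient flow, Lemma 2 in Appendix A gives

$$\frac{d}{dt}\log\frac{w^{(1)}}{\|w-w_*\|^2}\ \ge\ \frac{2F(w)}{\|w-w_*\|^2}.$$

The coefficient $k(w)$, which carries the non-convexity, cancels in this ratio. One inequality therefore describes both the escape from saddle points and the final convergence.

With momentum, the logarithm produces errors proportional to the kinetic energy. We control them by replacing the denominator with $\|w-z\|^2+n$, where $z$ and $n$ are matched to the current energy. The errors are then paid for by the energy that friction removes. The argument is a form of Sturm comparison.

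### 3.2 Main results

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $R\ge\max\{\|w_0\|,\|w_*\|\}$, $L\ge\|A\|+20\rho R$ and $0<\epsilon\le LR^2$. Suppose that*

$$w_0^{(1)}b^{(1)}\le0\qquad\text{and}\qquad\xi:=|w_0^{(1)}|+\eta|b^{(1)}|>0.$$

*Run HB with*

$$\eta\le\frac cL,\qquad\beta_t=\frac t{t+a},\qquad a\ge C\Big(\log\frac{LR^2}\epsilon+\log\frac{8R}\xi\Big).$$

*Then $f(w_t)-f(w_*)\le\epsilon$ for every $t$ with*

$$a\min\Big\{\frac1{\sqrt{\eta\mu}},\ \frac R{\sqrt{\eta\epsilon}}\Big\}\ \le\ t\ \le\ \frac{2aR}{\sqrt{\eta\epsilon}}.$$

The proof is in Appendix B. The start $w_0=0$ is allowed whenever $b^{(1)}\ne0$. Two runs handle every instance.

**Corollary 1.** *Let $R\ge\|w_*\|$ and $\delta\in(0,1)$, and take $L,\epsilon$ as in Theorem 1. Draw $w$ uniformly from the sphere of radius $R$. Run HB from $w$ and from $-w$, with $\eta=c/L$ and $a=C\log\big(8\sqrt d\,LR^2/(\delta\epsilon)\big)$. With probability at least $1-\delta$, one of the runs reaches accuracy $\epsilon$ within*

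$$O\Big(\min\Big\{\sqrt{L/\mu},\ \sqrt{LR^2/\epsilon}\Big\}\,\log\frac{8dLR^2}{\delta\epsilon}\Big)$$

*iterations.*

*Proof.* One of the two starts satisfies the sign condition. With probability at least $1-\delta$ we have $|w^{(1)}|\ge\delta R/\sqrt d$ (see the proof of Corollary 2 in Carmon and Duchi, 2018). ∎

**Remark 1.** Theorem 5 of Carmon and Duchi (2018) gives worst-case lower bounds of order $\sqrt{L/\mu_0}\log(1/\epsilon)$ and $\sqrt{LR^2/\epsilon}$. They hold in high dimension for every deterministic method that uses matrix-vector products. Their instances can be chosen with $0<\rho\|w_*\|\le\lambda_1$, and then $\mu\le2\mu_0$. So Theorem 1 is optimal up to its logarithmic factor.

**Remark 2.** The parameters do not depend on $\mu$ or $\lambda_1$. The method stores a constant number of vectors, and each iteration costs one product with $A$ and one norm. We have not optimized $c$ and $C$.

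## 4 Constant momentum

### 4.1 Notations

For $\kappa\ge2$, let $\mathcal P_\kappa$ be the set of instances of (1) with

$$\|A\|+20\rho\|w_*\|\le1,\qquad\mu_0\ge1/\kappa,\qquad|w_*^{(1)}|\ge\tfrac12\|w_*\|>0.$$

On this class $|b^{(1)}|\ge\|w_*\|/(2\kappa)$, and $F(w)\ge\|w-w_*\|^2/(2\kappa)$ by (2). By Theorem 1, HB from $w_0=0$ with $\eta=c$ and $a=O(\log\kappa)$ halves the distance to $w_*$ in $O(\sqrt\kappa\log\kappa)$ iterations, on every instance in $\mathcal P_\kappa$.

### 4.2 Leaving the benign region

**Theorem 2.** *There are absolute constants $\bar\beta<1$ and $c'>0$ such that the following holds for HB with $w_0=0$, any step size $\eta>0$ and constant momentum $\beta$.*

*(a) If $\bar\beta\le\beta<1$, there is an instance in $\mathbb R^3$, with $b^{(1)}\ne0$ and $\eta(\|A\|+20\rho\|w_*\|)\le1$, on which HB converges to a local minimizer that is not global. This persists under small perturbations of $A,b,\rho$ and $w_0$.*

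*(b) For every $\kappa\ge2$, every $\beta\in[0,1]$ and every $t\le c'\kappa$,*

$$\sup_{\mathcal P_\kappa}\frac{\|w_t-w_*\|}{\|w_*\|}\ge\frac12.$$

*Instances of dimension at most three suffice.*

In (b), the pair $(\eta,\beta)$ may be tuned to both $\kappa$ and $t$. In (a), the iterate enters the benign region of Wang and Abernethy and later leaves it. Their assumption that it stays there therefore cannot be extended to large $\beta$.

*Proof (sketch; the detailed proof is in Appendix C).* Along $u_1$ the iterate moves in a double well, and it first rolls toward the global minimum. Two stiff coordinates oscillate at slightly different frequencies. As they drift out of phase, the average of $\|w\|$ increases. The restoring force is therefore stronger on the way back, and it throws the iterate over the barrier. With equal frequencies the iterate does not cross. At an intermediate detuning it stays near the barrier forever, and at nearby detunings it settles in the wrong well. For (b), this example rules out every tuning that is fast on quadratics. ∎

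## 5 Discussion and conclusion

On the cubic-regularized problem, momentum gives a global square-root speedup if it is increased gradually, and no such speedup if it is held fixed. The proof of Theorem 1 shows what the schedule does. It keeps the friction above a frequency set by the remaining energy, so the one coordinate that selects the well cannot change sign. The stiffer coordinates are free to be underdamped, and this is what produces the acceleration.

We do not know whether $a$ must grow with $\log(1/\epsilon)$, or whether a similar schedule works when products with $A$ are stochastic.

## Appendix A. Some supporting lemmas

We keep the notation of Theorem 1 and the orientation of Section 3.1.

For $s\ge\mu_0$ put $\lambda=s-\lambda_1$ and $r(s)=\min\{\lambda/\rho,4R\}$. Put $z(s)=-(A+\lambda I)^{-1}b$ for $s>\mu_0$, and $z(\mu_0)=w_*$. Finally put $n(s)=r(s)^2-\|z(s)\|^2$.

For $s>\mu_0$, the $i$-th coordinate of $z(s)$ in the eigenbasis of $A$ equals that of $w_*$ times $(\lambda_i-\lambda_1+\mu_0)/(\lambda_i-\lambda_1+s)$. Hence $n$ is continuous and non-decreasing on $(\mu_0,\infty)$, and there

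$$\|z(s)\|\le R,\qquad\|z(s)-w_*\|^2\le\|w_*\|^2-\|z(s)\|^2<n(s)\le16R^2. \tag{4}$$

**Lemma 2.** *Let $s\ge\mu_0$ and $N(w)=\|w-z(s)\|^2+n(s)$. For $\|w\|\le4R$,*

$$\langle\nabla f(w),\nabla N(w)\rangle\ge k(w)N(w)+\max\{2F(w),\ s\|w-z(s)\|^2\}-s\,n(s).$$

*In particular, for $s=\mu_0$,*

$$2\langle\nabla f(w),w-w_*\rangle\ge k(w)\|w-w_*\|^2+2F(w). \tag{5}$$

*Proof.* Put $Q=(w-z)^\top(A+\lambda I)(w-z)$ and $P=(\rho\|w\|-\lambda)(\|w\|^2-r^2)$. Note that $Q\ge s\|w-z\|^2$. We have

$$\nabla f(w)=(A+\lambda I)(w-z)+(\rho\|w\|-\lambda)w,\qquad2\langle w,w-z\rangle=N+\|w\|^2-r^2.$$

Therefore

$$\langle\nabla f,\nabla N\rangle=(k-s)N+2Q+P\ge kN+Q+P-sn.$$

Up to an additive constant, $f(w)=\frac12Q+B(w)$ with $B(w)=\int_r^{\|w\|}(\rho u-\lambda)u\,du$. On $[0,4R]$ the factor $\rho u-\lambda$ is increasing, negative for $u<r$ and positive for $u>r$. So $0\le B\le P/2$. Since $Q$ and $B$ are also non-negative at $w_*$, we get $2F\le Q+P$. ∎

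The next lemma shows that, on the correct half-space, the curvature at $w_*$ controls the growth of $f$ globally.

**Lemma 3.** *If $w^{(1)}\ge0$, then $F(w)\ge\frac\mu{200}\|w-w_*\|^2$.*

*Proof.* If $\mu\le2\mu_0$, this follows from (2). So let $\mu>2\mu_0$. Write $x=w^{(1)}$, $x_*=w_*^{(1)}$, $w-w_*=e_1u_1+e_\perp$ with $e_\perp\perp u_1$, and $U=\sqrt{F(w)/\mu}$.

The Hessian at $w_*$ is a rank-one update of $A_*$. By interlacing, $A_*\succeq\mu I$ on $u_1^\perp$. So (2) gives $\|e_\perp\|^2\le2U^2$.

Testing the Hessian on $u_1$ gives $\rho x_*^2/\|w_*\|\ge\mu-\mu_0\ge\mu/2$, so $x_*>0$. Let $D=\|w\|-\|w_*\|$. By (2), $\|w_*\|^2D^2\le6F\|w_*\|/\rho\le12x_*^2U^2$. Hence

$$\big|\|w\|^2-\|w_*\|^2\big|\le2\|w_*\||D|+D^2\le7x_*U+12U^2.$$

Next test the Hessian on $e_\perp-yu_1$, where $y=\langle w_*,e_\perp\rangle/x_*$. This vector is orthogonal to $w_*$, so $\mu y^2\le\mu_0y^2+2F$. Thus $|\langle w_*,e_\perp\rangle|\le2x_*U$.

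Finally, $\|w\|^2-\|w_*\|^2=e_1(x+x_*)+2\langle w_*,e_\perp\rangle+\|e_\perp\|^2$. It follows that

$$|e_1|(x+x_*)\le11x_*U+14U^2.$$

Since $x\ge0$, we have $x+x_*\ge\max\{x_*,|e_1|\}$. So $e_1^2\le11U|e_1|+14U^2$, which gives $|e_1|\le13U$. Therefore $\|w-w_*\|^2\le171U^2$. ∎

We now choose one comparison function for each energy level $H$.

**Lemma 4.** *For every $H>0$ there are $s_H,n_H>0$ and $z_H\in\mathbb R^d$ with the following properties, where $N_H(w)=\|w-z_H\|^2+n_H$.*

*(i) $\|z_H\|\le R$, $n_H\le16R^2$ and $H\le12s_Hn_H$. The number $s_H$ is non-decreasing in $H$ and at least $\mu$. It is at most $2L$ when $H\le2LR^2$.*

*(ii) If $\|w\|\le4R$ and $w^{(1)}\ge0$, then*

$$\langle\nabla f(w),\nabla N_H(w)\rangle\ge\Big(k(w)+\frac{s_H}{300}\Big)N_H(w)+\frac12\Big(F(w)-\frac H4\Big).$$

*(iii) If $H'=e^{-\Delta}H$ with $\Delta\ge0$, then $n_{H'}\le n_H\le e^\Delta n_{H'}$ and $\|z_H-z_{H'}\|\le(e^\Delta-1)\sqrt{n_{H'}}$.*

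*Proof.* Put $\underline H=24\mu\,n(2\mu)$, which is $0$ if $\mu=0$.

*High energies, $H\ge\underline H$.* Let $s_H\ge2\mu$ be the unique solution of $12s\,n(s)=H$. Put $z_H=z(s_H)$ and $n_H=n(s_H)$. If $s\ge L$, then $r(s)=4R$ and $12s\,n(s)\ge180LR^2$. Together with (4), this gives (i).

Bounding the maximum in Lemma 2 from below by the average gives $\langle\nabla f,\nabla N\rangle\ge(k+s/2)N+F-\frac32sn$. This implies (ii).

For (iii), let primes refer to $H'$. The ratios $s/s'$ and $n/n'$ are at least $1$ and their product is $e^\Delta$. In the eigenbasis, $z_i'=(1+\varepsilon_i)z_i$ with $0\le\varepsilon_i\le e^\Delta-1$. Hence

$$\|z'-z\|^2\le(e^\Delta-1)(\|z'\|^2-\|z\|^2)\le(e^\Delta-1)(n-n')\le(e^\Delta-1)^2n'.$$

*Low energies, $H=\alpha\underline H$ with $0<\alpha\le1$.* Put $s_H=2\mu$ and

$$N_H=\alpha N_{\underline H}+(1-\alpha)\|w-w_*\|^2.$$

By (5) and Lemma 3, the function $\|w-w_*\|^2$ satisfies (ii) with $2\mu$ in place of $s_H$ and $0$ in place of $H$. Taking the convex combination proves (ii).

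Write $\underline z=z(2\mu)$ and $\underline n=n(2\mu)$. Then

$$z_H=w_*+\alpha(\underline z-w_*),\qquad n_H=\alpha\underline n+\alpha(1-\alpha)\|\underline z-w_*\|^2.$$

By (4), $n_H$ is non-decreasing in $\alpha$, the ratio $n_H/\alpha$ is non-increasing, and $\alpha\underline n\le n_H\le\underline n$. Also $\|z_H-z_{H'}\|\le(e^\Delta-1)\alpha'\sqrt{\underline n}\le(e^\Delta-1)\sqrt{n_{H'}}$. This proves (i) and (iii) in this range.

If $H'<\underline H<H$, apply (iii) on each side of $\underline H$ and use the triangle inequality. ∎

## Appendix B. Proof of Theorem 1

Replacing $f$ by $\eta f$, we may assume $\eta=1$. Let $\theta$ be a sufficiently small absolute constant. The constants hidden in $O(\cdot)$ are absolute and do not depend on $\theta$. We take $c=\theta/18$, so that $L\le\theta/18$. We choose $C$ last, and large enough that $a\ge21$. This is possible because $\xi\le R+\|b\|\le2R$.

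Write

$$v_t=w_t-w_{t-1},\quad g_t=\nabla f(w_t),\quad F_t=F(w_t),\quad k_t=k(w_t),\quad K_t=\|v_t\|^2+\|v_{t+1}\|^2.$$

Then $v_{t+1}=\beta_tv_t-g_t$. Define the friction $\gamma_t$, a weight $\alpha_t$ and the energy $E_t$ by

$$\gamma_t=\frac a{2t+a},\qquad\alpha_t=\frac{1-\gamma_t}2,\qquad E_t=F_t-\alpha_t\langle g_t,v_t\rangle+\tfrac12\|v_t\|^2.$$

Note that $\gamma_t\le1-\beta_t$, that $\gamma_t/\gamma_{t+1}=1+2\gamma_t/a\le2$, and that $\alpha_t=\beta_t(1-\alpha_t)$.

The function $f$ is $L$-smooth on the ball of radius $10R$. If $\|w_t\|\le4R$, this ball contains $w_t-g_t/L$, so $\|g_t\|^2\le2LF_t$. Consequently

$$\tfrac34\big(F_t+\tfrac12\|v_t\|^2\big)\le E_t\le\tfrac54\big(F_t+\tfrac12\|v_t\|^2\big). \tag{6}$$

### B.1 The energy decreases

**Lemma 5.** *Suppose $E_t\le1200\,\theta\gamma_t^2R^2$ for all $t<T$. Then $\|w_t\|\le4R$ for all $t\le T$, and*

$$E_{t+1}\le E_t-\tfrac14\gamma_{t+1}K_t\qquad\text{for all }t<T. \tag{7}$$

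*Proof.* Put $D_t=\|w_t-w_*\|^2$, $\omega_t=1+t/(a-1)$, and

$$Z_t=D_{t-1}+\omega_t(D_t-D_{t-1}),\qquad V_t=Z_t+16\omega_t^2E_t.$$

We prove by induction that $D_t\le5R^2$ and $V_t\le5R^2$, and obtain (7) along the way. Both bounds hold at $t=0$, since $E_0\le2LR^2$.

Assume they hold at some $t<T$. Then $\|w_t\|\le3.3R$. By (6), $\|v_{t+1}\|\le\|v_t\|+\|g_t\|=O(\sqrt\theta\gamma_{t+1}R)$. So $\|w_{t+1}\|\le4R$ and $\|v_{t+1}\|\le\gamma_{t+1}R$.

*Dissipation.* The trapezoid rule and smoothness give the two bounds

$$F_{t+1}-F_t\le\tfrac12\langle g_t+g_{t+1},v_{t+1}\rangle+\tfrac\rho6\|v_{t+1}\|^3,\qquad F_{t+1}-F_t\le\langle g_t,v_{t+1}\rangle+\tfrac L2\|v_{t+1}\|^2.$$

Average them with weights $1-\gamma_{t+1}$ and $\gamma_{t+1}$. The result is

$$E_{t+1}-E_t\le\langle g_t,(1-\alpha_{t+1})v_{t+1}+\alpha_tv_t\rangle+\tfrac12\|v_{t+1}\|^2-\tfrac12\|v_t\|^2+L\gamma_{t+1}\|v_{t+1}\|^2.$$

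Substitute $g_t=\beta_tv_t-v_{t+1}$. The coefficient of $\|v_{t+1}\|^2$ is $-\gamma_{t+1}(\frac12-L)$. The coefficient of $\|v_t\|^2$ is $\beta_t\alpha_t-\frac12\le-\gamma_t/2$. The coefficient of $\langle v_t,v_{t+1}\rangle$ is $-\beta_t\gamma_t\gamma_{t+1}/a$. This proves (7).

*Confinement.* Since $\omega_t-1=\beta_t\omega_{t+1}$,

$$Z_{t+1}-Z_t=\omega_{t+1}\big(-2\langle g_t,w_t-w_*\rangle+\|v_{t+1}\|^2+\beta_t\|v_t\|^2\big).$$

Suppose first that $\|w_t\|\ge\|w_*\|$. Then $k_t\ge0$, so (5) and (6) bound the bracket by $-\frac85E_t+2K_t$. Using (7) and $1/\gamma_{t+1}\le2\omega_{t+1}$, we get

$$V_{t+1}-V_t\le\Big(-\tfrac85\omega_{t+1}+16(\omega_{t+1}^2-\omega_t^2)\Big)E_t\le\Big(-\tfrac85+\tfrac{32}{a-1}\Big)\omega_{t+1}E_t\le0.$$

Suppose instead that $\|w_t\|<\|w_*\|$. Then $D_t\le4R^2$. Since $\omega_{t+1}\gamma_t\le2$,

$$V_{t+1}\le4R^2+\omega_{t+1}\|v_{t+1}\|(4R+\|v_{t+1}\|)+16\omega_{t+1}^2E_t\le\big(4+O(\sqrt\theta)\big)R^2.$$

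In both cases $V_{t+1}\le5R^2$. Finally, $D_{t+1}$ is a convex combination of $D_t$ and $Z_{t+1}$, and $Z_{t+1}\le V_{t+1}$. ∎

### B.2 The ratio grows

We follow the energy with an upper bound that cannot fall abruptly:

$$H_0=2LR^2,\qquad H_{t+1}=\max\{E_{t+1},\ e^{-\gamma_{t+1}}H_t\}.$$

Let $s_t,n_t,z_t$ be given by Lemma 4 for $H=H_t$.

**Lemma 6.** *Let $T\ge1$, and suppose $s_t\le\theta\gamma_t^2$ for all $t<T$. Then $H_0\ge\dots\ge H_T$ and*

$$s_TT^2\le O(a)\Big(\log\frac{8R}\xi+\log\frac{H_0}{H_T}\Big).$$

*Proof.* For $t<T$ we have $E_t\le H_t\le192\,\theta\gamma_t^2R^2$, so Lemma 5 applies. Thus $H_t$, $s_t$ and $n_t$ are non-increasing up to time $T$, and $\Delta_t:=\log(H_t/H_{t+1})$ lies in $[0,\gamma_{t+1}]$. Put $\Sigma=\sum_{t<T}\Delta_t=\log(H_0/H_T)$. Below, $t<T$.

*Step 1: dissipation pays for the errors.* We claim that

$$\max\{K_t,\ \tfrac14H_t-F_t\}\le6H_t\Delta_t/\gamma_{t+1}. \tag{8}$$

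If $\Delta_t=\gamma_{t+1}$, this follows from (6). Otherwise $H_{t+1}=E_{t+1}$, and (7) gives $K_t\le4(H_t-H_{t+1})/\gamma_{t+1}\le4H_t\Delta_t/\gamma_{t+1}$. In that case also $E_t\ge H_{t+1}\ge H_t/e$, so (6) gives $F_t\ge\frac14H_t-\frac12K_t$. This proves (8).

Since $H_t\le12s_tn_t$ and $n_t\le e\,n_{t+1}$, it follows from (8) and (6) that

$$\frac{\max\{K_t,\ \frac14H_t-F_t\}}{n_{t+1}}=O(\theta\gamma_{t+1}\Delta_t),\qquad\frac{\|v_{t+1}\|}{\sqrt{n_{t+1}}}=O(\sqrt\theta\gamma_{t+1}). \tag{9}$$

*Step 2: the denominator.* Let $\Phi(p)=\log\|p\|^2$ on $\mathbb R^{d+1}$, and identify $v\in\mathbb R^d$ with $(v,0)$. Put

$$p_t=(w_t-z_t,\sqrt{n_t}),\qquad\pi_t=\langle\nabla\Phi(p_t),v_t\rangle.$$

Then $\Phi(p_t)=\log N_{H_t}(w_t)$. By Lemma 4(iii), $p_{t+1}=p_t+d_t+v_{t+1}$ with $\|d_t\|\le3\Delta_t\sqrt{n_{t+1}}$.

On the half-space where the last coordinate is at least $\sqrt{n_{t+1}}$, we have $\|\nabla\Phi\|\le2/\sqrt{n_{t+1}}$ and $\|\nabla^2\Phi\|\le2/n_{t+1}$. With (9), this gives

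$$\Phi(p_{t+1})-\Phi(p_t)\le6\Delta_t+\pi_{t+1}+\|v_{t+1}\|^2/n_{t+1}\le\pi_{t+1}+7\Delta_t. \tag{10}$$

Next,

$$\pi_{t+1}-\beta_t\pi_t=\langle\nabla\Phi(p_{t+1})-\nabla\Phi(p_t),v_{t+1}\rangle-\langle\nabla\Phi(p_t),g_t\rangle.$$

The first term is at most $2(\|v_{t+1}\|+\|d_t\|)\|v_{t+1}\|/n_{t+1}=O(\sqrt\theta\gamma_{t+1}\Delta_t)$. If $x_t\ge0$, then Lemma 4(ii) and (9) give

$$\langle\nabla\Phi(p_t),g_t\rangle\ge k_t+s_T/300-O(\theta\gamma_{t+1}\Delta_t).$$

Also $\pi_t^2+\pi_{t+1}^2\le4K_t/n_{t+1}$. Put $\varepsilon_t=\gamma_{t+1}\Delta_t/100$. For small $\theta$ we conclude that, whenever $x_t\ge0$,

$$\pi_{t+1}-\beta_t\pi_t+3(\pi_t^2+\pi_{t+1}^2)\le-k_t-\frac{s_T}{300}+\varepsilon_t. \tag{11}$$

*Step 3: two corrections.* The first correction absorbs $\varepsilon_t$. Let $q_0=0$ and $q_{t+1}=(1-\gamma_t/2)q_t+2\varepsilon_t$. Since $a\ge8$,

$$\frac{q_{t+1}}{\gamma_{t+1}}\le\Big(1-\frac{\gamma_t}4\Big)\frac{q_t}{\gamma_t}+\frac{\Delta_t}{50}.$$

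Induction gives $0\le q_t\le\frac2{25}\gamma_t$ up to time $T$, and summation gives $\sum_{t\le T}q_t\le\Sigma$. Hence

$$3(q_t^2+q_{t+1}^2)\le\tfrac6{25}\gamma_t(2q_t+2\varepsilon_t)\le\tfrac12\gamma_tq_t+\varepsilon_t.$$

On the other hand, $q_{t+1}-\beta_tq_t\ge\frac12\gamma_tq_t+2\varepsilon_t$. Therefore

$$-(q_{t+1}-\beta_tq_t)+3(q_t^2+q_{t+1}^2)\le-\varepsilon_t. \tag{12}$$

The second correction records the growth. Let $\vartheta=s_T/(1200a)$. We have $t+1-\beta_tt\le2a$ and $s_TT^2\le4\theta\gamma_T^2T^2\le\theta a^2$. So

$$\vartheta(t+1)-\beta_t\vartheta t+3\vartheta^2\big(t^2+(t+1)^2\big)\le\frac{s_T}{300}. \tag{13}$$

*Step 4: comparison.* For $0\le t\le T$ put

$$\zeta_t=\pi_t-q_t+\vartheta t.$$

Then $\zeta_0=0$, and $|\zeta_t|\le1$ by (9) and the bounds above. Adding (11), (12) and (13) shows that, whenever $t<T$ and $x_t\ge0$,

$$\zeta_{t+1}-\beta_t\zeta_t+\zeta_t^2+\zeta_{t+1}^2\le-k_t.$$

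Start from $x_{-1}=x_0\ge0$ and apply Lemma 1 to (3) inductively. We get $x_{t+1}\ge e^{\zeta_{t+1}}x_t+|b^{(1)}|\ge0$ for all $t<T$. Hence

$$4R\ge x_T\ge\xi\exp\Big(-1+\sum_{t=1}^T\zeta_t\Big).$$

By (10) and Step 3,

$$\sum_{t=1}^T\zeta_t\ge\tfrac12\vartheta T^2+\Phi(p_T)-\Phi(p_0)-8\Sigma.$$

Finally, $\|p_0\|^2\le20R^2$ and $\|p_T\|^2\ge n_T\ge H_T/(24L)=R^2e^{-\Sigma}/12$. Thus $\frac12\vartheta T^2\le\log(960eR/\xi)+9\Sigma$, which proves the lemma. ∎

### B.3 Completing the proof

Let $\Lambda=\log(LR^2/\epsilon)+\log(8R/\xi)$. Let $T_*$ be the first time with $H_t\le48\theta\epsilon$, or $\infty$ if there is none. We show by induction that

$$s_t\le\theta\gamma_t^2\qquad\text{for all }t<T_*.$$

Suppose this holds at all times before $t$, where $t<T_*$.

- If $t\le a$, then $\gamma_t\ge1/3$ and $s_t\le s_0\le2L\le\theta/9$.
- If $t>a$, then $\gamma_t\ge a/(3t)$. Lemma 6 gives $s_t\le C_\theta a\Lambda/t^2$, with $C_\theta$ depending only on $\theta$. This is at most $\theta\gamma_t^2$ once $C\ge9C_\theta/\theta$.

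Since $\gamma_t\le a/(2t)$, every $t$ with $1\le t<T_*$ satisfies

$$\mu\le s_t\le\frac{\theta a^2}{4t^2},\qquad48\theta\epsilon<H_t\le192s_tR^2\le\frac{48\theta a^2R^2}{t^2}.$$

Therefore every $t\ge a\min\{1/\sqrt\mu,\ R/\sqrt\epsilon\}$ is at least $T_*$.

For $t\le2aR/\sqrt\epsilon$ we have $\gamma_t\ge\sqrt\epsilon/(5R)$, so $48\theta\epsilon\le1200\,\theta\gamma_t^2R^2$. By Lemma 5 and induction, $E_t\le48\theta\epsilon$ for all $T_*\le t\le2aR/\sqrt\epsilon$. For these $t$, (6) gives $F_t\le64\theta\epsilon\le\epsilon$. ∎

## Appendix C. Proof of Theorem 2

Write $w=(x,y_1,y_2)$ and let $m=1/30$. For $p\in[0,\bar p]$ define

$$f_p(w)=-\tfrac12x^2-\sigma x+\sum_{j=1}^2\omega_j^2\big(\tfrac12y_j^2-my_j\big)+\tfrac13\|w\|^3,$$

where $\sigma=e^{-1/(2\bar p)}$, $\omega_1=\omega$ and $\omega_2=\omega+p$. We fix absolute constants in this order: $\bar p$ small, a time $\bar\tau$, $\omega$ large, $C_2$ large, and $c_2$ small.

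We run HB on $\ell f_p$, where $\ell>0$. This is the same as running it on $f_p$ with step size $h^2:=\eta\ell$. In Stages 3 and 4 we assume

$$C_2h^2\le1-\beta\le c_2h. \tag{14}$$

### C.1 Stage 1: the averaged motion

Let $G(\psi)=m^2(1-\cos\psi)^2$ and

$$S(x,\phi)=\frac1{2\pi}\int_0^{2\pi}\sqrt{x^2+G(\psi)+G(\psi+\phi)}\,d\psi.$$

Then $S$ is Lipschitz and $|x|\le S\le|x|+0.1$. For $x\ne0$ and $0<\phi<\pi$, a shift of $\psi$ and the evenness of $G$ give

$$\partial_\phi S=\frac1{4\pi}\int_0^\pi G'(\psi)\left[\frac1{\sqrt{x^2+G(\psi)+G(\psi-\phi)}}-\frac1{\sqrt{x^2+G(\psi)+G(\psi+\phi)}}\right]d\psi>0.$$

The sign holds because $G'(\psi)>0$ and $G(\psi-\phi)<G(\psi+\phi)$ for $0<\psi<\pi$.

Let $X_p(\tau)$ solve

$$\ddot X=\big(1-S(X,p\tau)\big)X+\sigma,\qquad X(0)=\dot X(0)=0.$$

*The way out.* While $X\le1/2$ we have $0.4X+\sigma\le\ddot X\le X+\sigma$. Compare with the two linear equations. For small $\bar p$, the solution increases to $1/2$ at a time $\tau_1\in[\log\frac1\sigma,\ 1.6\log\frac1\sigma]$. Thus $\bar p\tau_1\in[0.5,0.8]$, and at that time $\dot X^2\ge0.1$.

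The acceleration is positive on $[0.5,0.9]$, at least $-0.22$ on $[0.9,1.1]$, and at most $-0.1$ beyond $1.1$. So $\dot X^2\ge0.012$ until $X$ passes $1.1$, and $X$ turns at a point $X_{\max}>1.1$ at a time $\tau_2=\tau_1+O(1)$. Since $\ddot X\le(1-X)X+\sigma$, the speed on the way out is at most $1$. For small $\bar p$ we have $2\bar p\tau_2\le2$.

*The way back.* Let $\tau_+(u)$ and $V_+(u)$ be the time and the speed at position $u$ on the way out. Let $\tau_-(u)$ and $V_-(u)$ be the same quantities on the way back. Then

$$\tfrac12V_-(u)^2-\tfrac12V_+(u)^2=\int_u^{X_{\max}}\big[S(u',p\tau_-(u'))-S(u',p\tau_+(u'))\big]u'\,du'. \tag{15}$$

The integrand is non-negative up to time $2\tau_2$. Hence $V_-\ge V_+$, and $X$ decreases to $0$ by that time. Let $\tau(p)$ be the time at which it passes $1/8$ on the way back. The crossing is transversal, so $\tau(p)$ is continuous in $p$.

*The two endpoints.* If $p=0$, the motion is periodic. It returns to $0$ at rest and then rises to $1/2$ again.

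Now let $p=\bar p$. For $u'\in[\frac12,1]$, both phases in (15) lie in $[0.5,2]$, and they differ by at least $0.1\bar p$. So $V_-(0)^2\ge c_1\bar p$, with $c_1>0$ independent of $\bar p$. As $X$ continues through $[-\frac12,0]$,

$$\tfrac12\dot X^2\ge\tfrac12c_1\bar p+0.2X^2-\sigma|X|\ge\tfrac12c_1\bar p-\tfrac54\sigma^2>0$$

for small $\bar p$. So $X$ decreases all the way to $-1/2$.

Fix such a $\bar p$, and a time $\bar\tau$ later than all of these events.

### C.2 Stage 2: the landscape and the frictionless motion

On $\{f_p\le0\}$ we have $\sum_j\omega_j^2(y_j-m)^2\le\sum_j\omega_j^2m^2+1$. For large $\omega$ this gives $\|y\|\le0.1$. Since $-\partial_xf_p=(1-\|w\|)x+\sigma$, it follows that

$$f_p(w)\le0,\quad\tfrac18\le|x|\le\tfrac14\quad\Longrightarrow\quad-\operatorname{sign}(x)\,\partial_xf_p(w)\ge0.05. \tag{16}$$

For fixed $x$, the function $f_p$ is strongly convex in $y$. Its minimizer solves $y_j(1+\|w\|/\omega_j^2)=m$. As $\omega\to\infty$, the derivative of $\min_yf_p(x,y)$ therefore tends in $C^1[-2,2]$ to

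$$\big(\sqrt{x^2+2m^2}-1\big)x-\sigma.$$

This limit has three simple zeros, and $f_p$ has no critical point with $|x|\ge2$. So, for small $\bar p$ and large $\omega$, there are exactly three critical points $w_-,w_\circ,w_+$. Their first coordinates are within $0.01$ of $-1$, $0$ and $1$.

The points $w_\pm$ are non-degenerate local minimizers. Reflecting $x$ lowers the value at $w_-$, so $w_-$ is not global and $w_*=w_+$. The equation $\partial_xf_p(w_*)=0$ gives $\mu_0=\|w_*\|-1\in[\sigma/2,2\sigma]$. Finally, $w_\circ$ minimizes $f_p$ on the plane $\{x=w_\circ^{(1)}\}$.

Now let $w(\tau)$ solve $\ddot w=-\nabla f_p(w)$, starting from rest at $0$. We claim that

$$x(\tau)=X_p(\tau)+O(1/\omega)\qquad\text{uniformly for }\tau\le\bar\tau\text{ and }p\le\bar p. \tag{17}$$

It suffices to prove this up to the first time at which $|x-X_p|=1$. Conservation of energy keeps $f_p\le0$. So up to that time $x$, $\dot x$ and $y$ are bounded independently of $\omega$. Duhamel's formula then gives $y_j=m(1-\cos\omega_j\tau)+O(1/\omega)$.

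During one period $2\pi/\omega$, both $x$ and $p\tau$ change by $O(1/\omega)$. Integrating period by period, we get

$$\dot x(\tau)=\int_0^\tau\Big[\big(1-S(x(u),pu)\big)x(u)+\sigma\Big]du+O(1/\omega).$$

Gronwall's inequality gives (17). Fix $\omega$ so large that the error in (17) is at most $0.005$.

### C.3 Stage 3: the iterates

Let $L_0$ bound $\|\nabla^2f_p\|$, for all $p$, on a ball that contains the $1$-neighborhood of every set $\{f_p\le0\}$. Take $C_2=L_0+1$. Then (14) implies $h\le c_2$.

In the variables $(w_t,v_t/h)$, HB is the semi-implicit Euler scheme with step $h$ for the equation of Stage 2, with an added friction $(1-\beta)/h\le c_2$. By the discrete Gronwall inequality, $w_t-w(th)=O(c_2)$ for $th\le\bar\tau$. For small $c_2$ this gives

$$|x_t-X_p(th)|\le0.01\qquad\text{for }th\le\bar\tau. \tag{18}$$

For later times we use the energy $\mathcal E_t=f_p(w_t)+\frac\beta{2h^2}\|v_t\|^2$, which starts at $0$. If $\mathcal E_t\le0$, then $\|v_t\|$ and $\|v_{t+1}\|$ are $O(h)$, and we may assume that they are below $0.01$. The update gives

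$$h^2\langle\nabla f_p(w_t),v_{t+1}\rangle\le\tfrac\beta2\|v_t\|^2-\big(1-\tfrac\beta2\big)\|v_{t+1}\|^2.$$

With smoothness and (14), it follows that

$$\mathcal E_{t+1}\le\mathcal E_t-\Big(\frac{1-\beta}{h^2}-\frac{L_0}2\Big)\|v_{t+1}\|^2\le\mathcal E_t-\|v_{t+1}\|^2. \tag{19}$$

By induction, (19) and $f_p(w_t)\le0$ hold for all $t$. Hence $v_t\to0$ and $\nabla f_p(w_t)\to0$, so $w_t$ converges to one of the three critical points.

For small $c_2$ we also have $L_0h^2\le\beta$. Smoothness then gives, for $u\in[0,1]$,

$$f_p\big((1-u)w_t+uw_{t+1}\big)\le(1-u)\mathcal E_t+u\mathcal E_{t+1}\le\mathcal E_t. \tag{20}$$

### C.4 Stage 4: the trap

We use a shooting argument in the manner of Ważewski (see Conley, 1978). For each $p$, consider the first $t\ge\lfloor\tau(p)/h\rfloor$ with $|x_t|>1/4$. Let $I_+$ and $I_-$ be the sets of $p$ for which this exit time exists and $x_t$ is positive or negative, respectively. By Stage 1 and (18), $0\in I_+$ and $\bar p\in I_-$.

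Both sets are open in $[0,\bar p]$. Indeed, the iterates with index within one of $\lfloor\tau(p)/h\rfloor$ lie strictly inside the slab $\{|x|\le1/4\}$. By (16), an iterate that lands exactly on the boundary from inside is followed by an exit on the same side. So a small change of $p$ does not change the side of the exit.

Hence $I_-$ has a boundary point $p_*$ that belongs to neither set. For $p=p_*$,

$$|x_t|<1/4\qquad\text{for all }t\ge\lfloor\tau(p_*)/h\rfloor. \tag{21}$$

For this instance, $w_t\to w_\circ$ and $\mathcal E_t\to f_{p_*}(w_\circ)$.

Put $\nu=\frac12(0.05h^2)^2$. Choose $n>\bar\tau/h$ such that $\mathcal E_n<f_{p_*}(w_\circ)+\nu$. Now take $p\in I_-$ close to $p_*$. By continuity and (21), this instance also has $\mathcal E_n<f_p(w_\circ)+\nu$, and its exit time $T$ is at least $n+2$. By (16),

$$\|v_T-\beta v_{T-1}\|=h^2\|\nabla f_p(w_{T-1})\|\ge0.05h^2.$$

So $\|v_{T-1}\|^2+\|v_T\|^2\ge\nu$, and (19) gives $\mathcal E_T<f_p(w_\circ)$. By (20), no later segment of the trajectory meets the plane $\{x=w_\circ^{(1)}\}$. Since $x_T<-1/4$, the iterates converge to $w_-$.

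*Proof of (a).* Let $\bar\beta=1-c_2^2/C_2$ and $\ell=(1-\beta)/(C_2\eta)$. Then (14) holds, so HB converges to $w_-$ on the instance $\ell f_p$ just found.

Let $L_1$ bound $\|A\|+20\rho\|w_*\|$ over the family $f_p$. The step size condition follows from $h^2L_1\le1$, which holds for small $c_2$. The point $(w_-,w_-)$ is a hyperbolic attracting fixed point of HB, so the conclusion survives small perturbations. ∎

By (18), some iterate of this run has $\|w_t\|>1$, that is, $k(w_t)>0$. Such a point lies in the benign region of Wang and Abernethy. The limit $w_-$ lies outside the closure of that region, because $\langle\nabla f(w),w-w_*\rangle>0$ on the closure whenever $\|w\|\ne\|w_*\|$.

### C.5 Proof of (b)

Suppose the supremum is below $1/2$ at time $t$. Then $t\ge1$. We must show $t=\Omega(\kappa)$, and we may assume that $\kappa$ exceeds a large absolute constant.

Define $P_{-1}=P_0=1$ and $P_{j+1}(\lambda)=(1+\beta-\eta\lambda)P_j(\lambda)-\beta P_{j-1}(\lambda)$. One-dimensional instances with $A=\lambda$ and $\rho\downarrow0$ show that

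$$|P_t(\lambda)|<1/2\qquad\text{for all }\lambda\in[1/\kappa,1]. \tag{22}$$

If $\eta\ge4$, then $(-1)^jP_j(1)$ is non-decreasing in $j$, which contradicts (22). So $\eta<4$.

As long as $P_j(1/\kappa)$ stays in $[0,1]$, it is non-increasing, and each of its first $t$ decrements is at most $\frac\eta\kappa\min\{t,\frac1{1-\beta}\}$. So (22) forces

$$t\ge\sqrt{\frac\kappa{2\eta}}\qquad\text{and}\qquad t\ge\frac{\kappa(1-\beta)}{2\eta}. \tag{23}$$

Let $c_3$ be a small absolute constant. If $1-\beta\ge c_3\sqrt\eta$, then (23) gives $t\ge c_3\kappa/4$ and we are done. So assume $1-\beta<c_3\sqrt\eta$. In particular $1-\beta<2c_3\le1/2$.

Consider the numbers $|1-\sqrt\beta e^{ij\pi/t}|$ for $j=1,\dots,t-1$. By (23), they increase in steps of at most $\pi\sqrt{2\eta/\kappa}$. The first is at most $1-\beta+\pi/t\le\sqrt\eta$, and the last is at least $1$. So one of them equals $\sqrt{\eta\lambda}$ for some $\lambda\in[1/\kappa,1]$.

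For this $\lambda$ the characteristic roots of the recursion are $\sqrt\beta e^{\pm ij\pi/t}$, so $|P_t(\lambda)|=\beta^{t/2}$. Now (22) and $\log(1/\beta)\le2(1-\beta)$ give

$$t(1-\beta)\ge\log2. \tag{24}$$

If $1-\beta\le2C_2\eta/(\sigma\kappa)$, then (24) gives $t=\Omega(\kappa)$ and we are done. In the remaining case put

$$\ell=\max\Big\{\frac{(1-\beta)^2}{c_2^2\eta},\ \frac2{\sigma\kappa}\Big\}.$$

If $2c_3\le c_2^2/C_2$, then (14) holds. If also $c_3^2L_1\le c_2^2$ and $\kappa$ is large, then $\ell L_1\le1$. Since $\ell\sigma/2\ge1/\kappa$, the instance $\ell f_{p_*}$ belongs to $\mathcal P_\kappa$.

By (14) and (24), $th\ge(\log2)/c_2$. This exceeds $\bar\tau$ when $c_2$ is small. So (21) applies, and

$$\|w_t-w_*\|\ge0.99-0.25>\tfrac12\|w_*\|.$$

This contradicts our assumption on the supremum, so the remaining case cannot occur. ∎
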